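\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\xt}{\widetilde{x}}

\begin{document}

\title{Multiple summation LMI conditions for discrete-time systems with long delay: a scaling limit and a $\tau^{2/3}$ law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiple summation inequalities of Gyurkovics, Kiss, Nagy and Tak\'acs lead to a table of LMI stability conditions, indexed by the number $m$ of summations and by a polynomial degree $\nu$. We study this table when a strongly delay-independent stable system is fixed and the delay $\tau$ tends to infinity. For $\nu=o(\tau)$, feasibility is governed by the single number $\beta=\lim\max_{k\le m}k(\nu+1)(\nu+1-k)/\tau^2$: the LMIs are eventually feasible if a delay-free gain $\gamma(\beta)$ is below one, and eventually infeasible if it is above one. Apart from two borderline cases, the least sufficient degree is eventually zero, or of exact order $\tau^{2/3}$, or of exact order $\tau$. In the middle case every fixed row needs a degree of order $\tau$, so multiple summation reduces the number of decision variables from order $\tau^2$ to order $\tau^{4/3}$. All three cases occur. For a family of second order systems the constant in the $\tau^{2/3}$ law is found in closed form.
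\end{abstract}

\section{Introduction}

The value of a stability test for a delay system depends on how its size grows with the delay. For the system
\begin{equation}\label{sys}
x(t+1)=Ax(t)+A_dx(t-\tau),\qquad x(t)\in\mathbf R^n,
\end{equation}
lifting gives an exact Lyapunov inequality with about $n^2\tau^2/2$ unknowns. Lyapunov-Krasovskii functionals (LKFs) give smaller conditions, which are only sufficient. Following the continuous-time hierarchy of Seuret and Gouaisbaut \cite{SG}, Gyurkovics, Kiss, Nagy and Tak\'acs \cite{GKNT} arranged a family of such conditions into a table. The entry in row $m$ and column $\nu$ uses $m$ multiple summation terms and $\nu$ polynomial moments of the past state. They proved that feasibility is preserved by moving down or to the right. In their experiments a few columns sufficed to reach the exact delay bound, while moving down never improved the bound.

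A continuous-time version of the table is given in \cite{GT16}, and several bounding inequalities are compared in \cite{GT17}. The closest result on the required degree is due to Bajodek, Seuret and Gouaisbaut \cite{BSG}. They prove that a continuous-time Legendre hierarchy certifies every stable system with one delay, and they estimate the necessary order from above. We are not aware of matching upper and lower estimates for long delays, or of a published result that quantifies the gain from multiple summation.

We ask how far one must go in the table of \cite{GKNT} when $A$ and $A_d$ are fixed and $\tau\to\infty$. The system should then be stable for long delays. With $G(z)=(zI-A)^{-1}A_d$, we assume strong delay-independent stability:
\begin{itemize}
\item[(S)] $A$ is a Schur matrix, and so is $G(z)$ for every $|z|=1$.
\end{itemize}
By the maximum principle for the spectral radius, (S) implies that (\ref{sys}) is asymptotically stable for every $\tau$. The simplest LKF detects this only if a constant scaling makes $G$ a contraction. Such connections with small-gain conditions, and exact tests with frequency-dependent scalings, are well known in continuous time \cite{Bli,LGG,ZKT}.

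\emph{Our first aim is to find the limit of the region $\nu=o(\tau)$ of the table under (S). It is described by a nonincreasing function $\gamma:[0,\infty]\to[0,\infty)$ depending only on $G$ (Theorem \ref{main}). Our second aim is to deduce the growth of the first column $\nu_*(\tau)$ that contains a feasible entry. For large $\tau$ we obtain (Corollary \ref{three})}
\[
\nu_*=0\ \text{ if }\gamma(0)<1,\qquad
\nu_*\asymp\tau^{2/3}\ \text{ if }\gamma(\infty)<1<\gamma(0),\qquad
\nu_*\asymp\tau\ \text{ if }\gamma(\infty)>1 .
\]
In the middle case no fixed row achieves a sublinear degree. Thus the vertical direction of the table, which had no effect in the experiments of \cite{GKNT}, can change the order of magnitude of the problem.

We write $|x|_R^2=x^*Rx$, $\Delta f_j=f_{j+1}-f_j$, $\widehat f(\theta)=\sum_jf_je^{-\ii j\theta}$ and $s(\theta)=|e^{\ii\theta}-1|^2\in[0,4]$. The $\ell^2$ norm is $\|\cdot\|$, integrals are over $[-\pi,\pi]$, and $\mathbf P_K$ is the space of polynomials of degree at most $K$. Scalar operators act componentwise on vectors. The letters $c,C$ denote positive constants independent of $\tau$, and $f\asymp g$ means $cg\le f\le Cg$. Limits refer to a sequence of integer triples $(\tau,m,\nu)$ with $1\le m\le\nu+1\le\tau$ and $\tau\to\infty$.

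\section{Multiple summation over long intervals}

\subsection{Discrete orthogonal polynomials}

The $k$-fold sum $\sum_{i_1=0}^{\tau-1}\sum_{i_2=0}^{i_1}\cdots\sum_{i_k=0}^{i_{k-1}}f_{i_k}$ equals $\binom{\tau+k-1}{k}\sum_i\mu_k(i)f_i$, where
\[
\mu_k(i)=\binom{\tau-i+k-2}{k-1}\Big/\binom{\tau+k-1}{k},\qquad 0\le i<\tau .
\]
This is a nonincreasing probability distribution, and a polynomial of degree $k-1$ in $i$. It satisfies
\begin{equation}\label{mu}
\mu_k(0)=\frac{k}{\tau+k-1},\quad
\frac{\mu_k(i+1)}{\mu_k(i)}=\frac{\tau-i-1}{\tau-i+k-2},\quad
\sum_{i\ge p}\mu_k(i)=\prod_{j=0}^{k-1}\Big(1-\frac{p}{\tau+j}\Big).
\end{equation}
The last expression is at most $1-p/\tau$, and it equals $\exp(-(1+o(1))kp/\tau)$ if $k,p=o(\tau)$.

Let $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ be the scalar product and norm with weight $\mu_k$. Let $\Pi_k$ be the corresponding orthogonal projection onto $\mathbf P_{\nu+1-k}$. The summation inequality used in the table of \cite{GKNT} is
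\[
\sum_i\mu_k(i)|f_i|_R^2\ \ge\ B_k(f;R):=\sum_i\mu_k(i)|(\Pi_kf)_i|_R^2 .
\]

The orthogonal polynomials for $\mu_k$ are Hahn polynomials \cite{KLS}. We use only their difference equation. Set
\[
(L_kf)_i=c_i^+(f_i-f_{i+1})+c_i^-(f_i-f_{i-1}),
\]
\[
c_i^+=(i+1)(\tau-1-i),\qquad c_i^-=i(\tau+k-1-i).
\]
Since $\mu_k(i)c_i^+=\mu_k(i+1)c_{i+1}^-$, the operator $L_k$ is self-adjoint for $\langle\cdot,\cdot\rangle_k$. It maps $i^j$ to $j(j+k)i^j$ plus terms of lower degree. Hence the orthogonal polynomial of degree $j$ has eigenvalue $j(j+k)$, and $\Pi_k$ is the spectral projection of $L_k$ for $[0,\lambda_k]$, where $\lambda_k=(\nu+1)(\nu+1-k)$. Put
\begin{equation}\label{index}
\beta_k=\frac{k\lambda_k}{\tau^2},\qquad
b(\tau,m,\nu)=\max_{1\le k\le m}\beta_k,\qquad
\omega_\beta(\theta)=1-e^{-\beta/s(\theta)} .
\end{equation}
Here $\omega_0\equiv0$ and $\omega_\infty\equiv1$. For $\beta>0$ we set $\omega_\beta(0)=1$; then $\omega_\beta$ is continuous and $\omega_\beta\ge1-e^{-\beta/4}$.

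\subsection{An upper estimate of the Bessel terms}

The first lemma estimates how much of a travelling signal is captured by $\Pi_k$. Finding local limits of such projections from the difference operator is a method of Borodin and Olshanski, see \cite{BO,Ols}, and \cite{Gor} for Hahn polynomials.

\begin{lem}\label{upper}
Suppose that $\nu=o(\tau)$ and $b(\tau,m,\nu)\to\beta\in[0,\infty]$. Let $f:\mathbf Z\to\mathbf R$ have finite support, and put $f^{(p)}_i=f_{i-p}$ for $0\le i<\tau$, and $T=\lfloor\tau/2\rfloor$. Then $\|\Pi_1f^{(T)}\|\to0$ and
\begin{equation}\label{up}
\max_{k\le m}\sum_{p=1}^T\|\Pi_kf^{(p)}\|_k^2\le\frac1{2\pi}\int\omega_\beta|\widehat f|^2\,d\theta+o(1).
\end{equation}
The error is uniform for $f$ in a bounded set of sequences with a common finite support.
\end{lem}

\textbf{Proof.}
Take any sequences $k\le m$ and $p\le T$ with $p\to\infty$. For $i-p$ bounded, we have $c_i^\pm/(p(\tau-p))\to1$ and $\mu_k(i)/\mu_k(p)\to1$. Therefore, for every $j\ge0$,
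\[
\frac1{\mu_k(p)}\Big\langle f^{(p)},\Big(\frac{L_k}{p(\tau-p)}\Big)^jf^{(p)}\Big\rangle_k\to\frac1{2\pi}\int s^j|\widehat f|^2\,d\theta .
\]
The limits are the moments of a compactly supported measure with the continuous distribution function $F(\lambda)=\frac1{2\pi}\int_{s\le\lambda}|\widehat f|^2d\theta$. By the method of moments, the distribution functions of the spectral measures converge uniformly to $F$. Thus
\begin{equation}\label{local}
\|\Pi_kf^{(p)}\|_k^2=\mu_k(p)\Big(F\Big(\frac{\lambda_k}{p(\tau-p)}\Big)+o(1)\Big).
\end{equation}
The case $k=1$, $p=T$ gives the first statement, because $\mu_1=1/\tau$ and $F(0)=0$.

Choose $p_0\to\infty$ with $p_0(\nu+1)/\tau\to0$. Since the sequences above were arbitrary, (\ref{local}) is uniform in $k\le m$ and $p_0\le p\le T$. The terms with $p<p_0$ contribute at most $p_0\mu_k(0)\|f\|^2=o(1)$. Hence the sum in (\ref{up}) is at most
\[
\frac1{2\pi}\int\mu_k\{p\le T:\ p(\tau-p)s(\theta)\le\lambda_k\}\,|\widehat f|^2\,d\theta+o(1).
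\]
Fix $\theta\ne0$. As $\lambda_k=o(\tau^2)$, every $p$ in this set satisfies $p\le(1+o(1))\lambda_k/(\tau s)=o(\tau)$. By (\ref{mu}), the measure of the set is at most $\omega_\beta(\theta)+o(1)$, uniformly in $k\le m$. Dominated convergence gives (\ref{up}). The uniformity in $f$ follows by compactness, since each sum is a quadratic form bounded by $\|f\|^2$. $\Box$

\subsection{Wave packets}\label{packets}

The opposite estimate requires much smaller errors. In this subsection we suppose that
\begin{equation}\label{regime}
\nu=o(\tau),\qquad k\le(\nu+1)/2,\qquad\beta_k\to\beta\in(0,\infty),
\end{equation}
and we set $\ell=\lambda_k/\tau$ and $r=\sqrt\ell$. Then $\nu+1\ge c\tau^{2/3}$ and $\lambda_k\ge(\nu+1)^2/2$, so
\[
c\tau^{1/3}\le\ell=o(\tau),\qquad k\ell/\tau\to\beta .
\]
By (\ref{mu}), $\mu_k(i)\ge c/\ell$ on any range $i=O(\ell)$. A quantity is called \emph{negligible} if it is $O(\tau^{-\alpha})$ for every $\alpha$.

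Fix a nonzero real function $\psi\in C_c^\infty(-1,0)$. Let $g_j$ be the multiple of $\psi(j/r)$ with $\sum_jg_j^2=1$. The short-time Fourier transform \cite{Gro}
\[
\Wc f(p,\theta)=\sum_jg_{j-p}e^{-\ii j\theta}f_j,\qquad p\in\mathbf Z,
\]
involves only the values $f_j$ with $p-r<j<p$. Parseval's identity gives
\begin{align}
\frac1{2\pi}\int|\Wc f(p,\theta)|^2d\theta&=\sum_jg_{j-p}^2|f_j|^2,\label{par1}\\
\sum_p|\Wc f(p,\theta)|^2&=\frac1{2\pi}\int|\widehat g(\theta'-\theta)|^2|\widehat f(\theta')|^2d\theta'.\label{par2}
\end{align}
For $0<\delta<1/30$, let
\[
\Omega_\delta=\{(p,\theta):\ \delta\ell\le p\le\ell/(s(\theta)+\delta)\}.
\]

\begin{lem}\label{packet}
Assume (\ref{regime}) and fix $\delta$. Let $\|f\|_k\le1$ and $\langle f,q\rangle_k=0$ for all $q\in\mathbf P_{\nu-k}$. Then $f_i$ for $0\le i\le\ell/24$, and $\Wc f(p,\theta)$ for $(p,\theta)\in\Omega_\delta$, are negligible, uniformly in $f,i,p,\theta$.
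\end{lem}

\textbf{Proof.}
Write $L=L_k$. The function $f$ lies in the spectral subspace of $L$ for $[\lambda_k,\infty)$. The ordinary transpose of $L$ is given by
\[
(L^\top h)_j=(c_j^++c_j^-)h_j-c_{j-1}^+h_{j-1}-c_{j+1}^-h_{j+1}.
\]
Let $\lambda<\lambda_k$, and suppose that $(L^\top-\lambda)^\alpha h$ is supported in a range $j=O(\ell)$. Writing $f=(L-\lambda)^\alpha f'$ with $\|f'\|_k\le(\lambda_k-\lambda)^{-\alpha}$, we obtain
\begin{equation}\label{dual}
\Big|\sum_jf_jh_j\Big|\le C\sqrt\ell\,(\lambda_k-\lambda)^{-\alpha}\|(L^\top-\lambda)^\alpha h\| .
\end{equation}

First let $h$ be the unit impulse at $i\le\ell/24$, and take $\lambda=0$, $\alpha=\lfloor\ell/24\rfloor$. We have $c_j^++c_j^-\le3\tau(j+1)$, and each application of $L^\top$ enlarges the support by at most one point on each side. Thus each of the $\alpha$ applications multiplies the $\ell^1$ norm by at most $6\tau\ell/12=\lambda_k/2$. By (\ref{dual}), $|f_i|\le C\sqrt\ell\,2^{-\alpha}$.

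Next let $(p,\theta)\in\Omega_\delta$. Put $\xi=(j-p)/r$, $K=p(\tau-p)$ and $\lambda=Ks(\theta)$. Then
\[
K=O(\tau r^2),\qquad\lambda_k-\lambda\ge\frac{\delta}{4+\delta}\,\tau r^2 .
\]
Since $k\ell=O(\tau)$, the quantities $(c_j^\pm-K)/(\tau r)$ are quadratic polynomials in $\xi$ with bounded coefficients. Apply $L^\top-\lambda$ to $h_j=e^{-\ii j\theta}\psi(\xi)$. The terms containing $K$ add up to
\[
Ke^{-\ii j\theta}\Big[e^{\ii\theta}\big(\psi(\xi)-\psi(\xi-\tfrac1r)\big)+e^{-\ii\theta}\big(\psi(\xi)-\psi(\xi+\tfrac1r)\big)\Big].
\]
The bracket is $O(1/r)$, together with each of its derivatives. Hence
\[
((L^\top-\lambda)h)_j=\tau r\,e^{-\ii j\theta}\psi_1(\xi),
\]
where $\psi_1$ stays in a bounded subset of $C_c^\infty$ and the support has grown by at most $1/r$ on each side. The argument can be repeated with $\psi_1$ in place of $\psi$. For every fixed $\alpha$ we get $\|(L^\top-\lambda)^\alpha h\|\le C_\alpha(\tau r)^\alpha\sqrt r$. Now (\ref{dual}) gives $|\Wc f(p,\theta)|\le C_\alpha r^{2-\alpha}$, which is enough because $r\ge c\tau^{1/6}$. $\Box$

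\section{Stability analysis with long delays}

\subsection{The LMI conditions}

We describe the state of (\ref{sys}) by the \emph{window} $X=(x_0,\ldots,x_\tau)$, where $x_i=x(t-\tau+i)$. Put
\[
x_{\tau+1}=Ax_\tau+A_dx_0,\qquad X^+=(x_1,\ldots,x_{\tau+1}),\qquad\rho_i=x_{i+1}-x_i .
\]
The extended state $\xt(X)$ consists of $x_\tau$ and of the moments $\sum_{i<\tau}q(i)x_i$, where $q$ runs through a basis of $\mathbf P_{\nu-1}$. Define
\begin{align}
\Psi(X)={}&|\xt(X^+)|_P^2-|\xt(X)|_P^2+|x_\tau|_Q^2-|x_0|_Q^2\nonumber\\
&+\sum_{k=1}^m\big(|\rho_\tau|_{R_k}^2-B_k(\rho;R_k)\big).\label{lmi}
\end{align}
Summation by parts shows that $\Psi$ depends only on $(\xt(X),x_0)$.

\begin{defi}
The condition $\Lc(\tau,m,\nu)$ is \emph{feasible} if there are positive definite matrices $P,Q,R_1,\ldots,R_m$ for which $\Psi$ is a negative definite form of $(\xt,x_0)$.
\end{defi}

This is the LMI $\Lc^m_{\nu,\nu-1,\ldots,\nu+1-m}$ of \cite[Theorem 3]{GKNT}, with the factor $\binom{\tau+k-1}{k}$ absorbed into $R_k$. For fixed $n$, its number of decision variables is of order $(\nu+1)^2$. The other choices of degrees allowed in \cite{GKNT} only decrease $B_k$. Since the inequality is strict, it suffices to find positive semidefinite matrices. In particular, feasibility is preserved when $m$ increases.

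Call $X$ a \emph{polynomial window} if $i\mapsto x_i$ has degree at most $\nu+1$. If such a window has $(\xt,x_0)=0$, then $\rho$ belongs to $\mathbf P_\nu$ and is orthogonal to it, so $X=0$. By a dimension count, every value of $(\xt,x_0)$ is attained by a polynomial window. For these windows
\begin{equation}\label{B1}
B_1(\rho;R)=\frac1\tau\sum_{i<\tau}|\rho_i|_R^2 .
\end{equation}

\subsection{The limit gain}

For $v:\mathbf Z\to\mathbf R^n$ with finite support, let $y=Gv$ be the solution of $y_{t+1}=Ay_t+A_dv_t$ that vanishes in the remote past. Put
\begin{align*}
\Oc_{Q,R}(v)&=\sum_{t<0}\big(|y_t|_Q^2+|\Delta y_t|_R^2\big),\\
\Ic^\beta_{Q,R}(v)&=\sum_{t<0}|v_t|_Q^2+\frac1{2\pi}\int\omega_\beta|\widehat{\Delta v}|_R^2\,d\theta .
\end{align*}

\begin{defi}
For $\beta\in[0,\infty]$, the \emph{limit gain} $\gamma(\beta)$ is the infimum of those $\sigma>0$ for which there are $Q>0$ and $R\ge0$ with
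\begin{equation}\label{gain}
\Oc_{Q,R}(v)\le\sigma^2\,\Ic^\beta_{Q,R}(v)\qquad\text{for all finitely supported }v .
\end{equation}
\end{defi}

Inequality (\ref{gain}) is truncated in time, like a hard integral quadratic constraint \cite{MR}. The definition makes sense for every stable, strictly proper rational $G$. We need the following properties.

\begin{itemize}
\item[(G1)] The gain is invariant under a constant similarity transformation of $G$, and it is multiplied by $\vartheta$ when $A_d$ is multiplied by $\vartheta>0$.
\item[(G2)] The gain is upper semicontinuous in $G$ for the $H^\infty$ norm, and $R>0$ may be required in its definition. Indeed, $Q>0$, and by causality $\Oc_{Q,R}(v)\le C\|G\|_\infty^2(\|Q\|+\|R\|)\sum_{t<0}|v_t|^2$.
\item[(G3)] The function $\gamma$ is nonincreasing, and it is continuous on $(0,\infty]$. This follows from $\omega_{\beta'}\ge\omega_\beta\ge(\beta/\beta')\omega_{\beta'}$ for $\beta<\beta'$, and from $\omega_\beta\ge1-e^{-\beta/4}$.
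\end{itemize}
Shifting $v$ into the remote past and concentrating its spectrum near $\pm\theta$, we also obtain from (\ref{gain}) that
\begin{equation}\label{freq}
|G(e^{\ii\theta})\xi|^2_{Q+sR}\le\sigma^2|\xi|^2_{Q+s\omega_\beta R},\qquad\xi\in\mathbf C^n .
\end{equation}
In particular, $\gamma(0)=\inf_{Q>0}\|Q^{1/2}GQ^{-1/2}\|_\infty$ is the usual scaled small gain.

\subsection{A criterion for feasibility}

The next lemma produces the matrix $P$. Its main ingredient is the required supply of Willems \cite{Wil}. We write $v_{[t]}=(v_t,\ldots,v_{t+\tau})$, and we identify a window with its extension by zero to $\mathbf Z$.

\begin{lem}\label{crit}
Let $A$ be a Schur matrix, and fix $Q>0$, $R>0$ and $\sigma<1$. Suppose that for every term of the sequence $(\tau,m,\nu)$ there are an index $k\le m$ and positive semidefinite quadratic forms $D$, $U_0$ on windows, with the following properties.
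\begin{itemize}
\item[(a)] $\Oc_{Q,R}(v)\le\sigma^2\sum_{t<0}\big(|v_t|_Q^2+D(v_{[t]})\big)$ for all finitely supported $v$.
\item[(b)] $U_0(X^+)-U_0(X)+D(X)\le B_k(\rho;R)+C\tau^{-4}\|X\|^2$.
\item[(c)] The form $U_0(X)+\sum_{t<0}D(X_{[t]})$ is at most $C\|X\|^2$, and it is at most $C\tau^{-8}\|X\|^2$ when $\xt(X)=0$.
\end{itemize}
Then $\Lc(\tau,m,\nu)$ is feasible for all large $\tau$.
\end{lem}

\textbf{Proof.}
Choose $\varepsilon>0$ with $(1+\varepsilon)^2\sigma^2\le1-\varepsilon$. For arbitrary finitely supported $v$ and $y$, put $d_t=y_{t+1}-Ay_t-A_dv_t$, so that $y=Gv+(zI-A)^{-1}d$. By (a) and causality, there is a $\kappa$, independent of $\tau$, such that the form
\[
\mathcal F(v,y)=\sum_{t<0}\Big[(1-\varepsilon)\big(|v_t|_Q^2+D(v_{[t]})\big)-(1+\varepsilon)\big(|y_t|_Q^2+|\Delta y_t|_R^2\big)+\kappa|d_t|^2\Big]
\]
is nonnegative. Define
\[
U_1(X)=\inf\{\mathcal F(v,y):\ v_{[0]}=X,\ y_0=x_\tau\}.
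\]
This is the square of a quotient seminorm of a quadratic form, so it is a positive semidefinite quadratic form.

If $(v,y)$ is admissible for $X$, we may set $v_{\tau+1}=y_1=x_{\tau+1}$ without changing $\mathcal F$. After a shift by one step the pair is admissible for $X^+$. Hence
\begin{equation}\label{diss}
U_1(X^+)-U_1(X)\le(1-\varepsilon)\big(|x_0|_Q^2+D(X)\big)-(1+\varepsilon)\big(|x_\tau|_Q^2+|\rho_\tau|_R^2\big).
\end{equation}
Taking $v=X$ and $y_t=0$ for $t\ne0$, we also get
\[
U_1(X)\le\kappa|x_\tau|^2+\sum_{t<0}D(X_{[t]}).
\]
Therefore $U=U_0+U_1$ satisfies both bounds in (c).

Let $X'$ be the orthogonal projection of $X$ onto the orthogonal complement of $\ker\xt$. Then $U(X')=|\xt(X)|_P^2$ for some $P\ge0$. The Cauchy-Schwarz inequality for $U$ gives $|U(X)-U(X')|\le C\tau^{-4}\|X\|^2$.

Set $R_k=R$ and $R_j=0$ for $j\ne k$, and then add $\varepsilon R$ to $R_1$. Use (b), (\ref{diss}), (\ref{B1}) and $\|X^+\|\le C\|X\|$. For polynomial windows they give
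\[
\Psi(X)\le-\varepsilon|x_0|_Q^2-\frac\varepsilon\tau\sum_{i<\tau}|\rho_i|_R^2+C\tau^{-4}\|X\|^2 .
\]
Since $\|X\|^2\le2(\tau+1)\big(|x_0|^2+\tau\sum_{i<\tau}|\rho_i|^2\big)$, the right-hand side is at most $(C\tau^{-4}-c\tau^{-3})\|X\|^2$. This is negative definite for large $\tau$. $\Box$

\medskip
\textbf{Remark 1.} The value $\gamma(\infty)$ can be computed from a small LMI. Namely, $\gamma(\infty)<1$ if and only if there are positive definite $P_0,Q,R$ such that, with $y'=Ay+A_dv$,
\[
|(y',v')|_{P_0}^2-|(y,v)|_{P_0}^2+|y|_Q^2+|y'-y|_R^2-|v|_Q^2-|v'-v|_R^2<0
\]
for all $(y,v,v')\ne0$. Sufficiency follows by summation over $t<0$. For necessity, let $v$ decay slowly after time $0$ in (\ref{gain}). This yields (a) with $D(X)=|\rho_0|_R^2$. Then $U_1$ depends only on $(x_\tau,x_0)$, and (\ref{diss}) gives the inequality.

\section{The hierarchy in the long-delay limit}

\begin{thm}\label{main}
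Assume (S). Let $\tau\to\infty$, $\nu/\tau\to0$ and $b(\tau,m,\nu)\to\beta\in[0,\infty]$, where $b$ is given by (\ref{index}).
\begin{itemize}
\item If $\gamma(\beta)>1$, then $\Lc(\tau,m,\nu)$ is infeasible for all large $\tau$.
\item If $\gamma(\beta)<1$, then $\Lc(\tau,m,\nu)$ is feasible for all large $\tau$.
\end{itemize}
\end{thm}

\textbf{Proof.}
\emph{Part I.} Suppose that the LMIs are feasible along a subsequence. We prove that $\gamma(\beta)\le1$.

The solutions may be badly conditioned. For each $\tau$, we therefore change the state coordinates so that $Q+R=I$, where $R=\sum_kR_k$. Let $G_\tau$ be the transformed transfer function. Its entries have the form $q(z)/\det(zI-A)$ with $q\in\mathbf P_{n-1}$, so all $G_\tau$ lie in one finite-dimensional space.

Fix a finitely supported $v$ and put $T=\lfloor\tau/2\rfloor$. Let $e$ be the sequence supported in $[-T,\tau-T)$ with $e^{(T)}=\Pi_1v^{(T)}$. By Lemma \ref{upper}, $\|e\|\to0$. Put $\bar v=v-e$ and $y=G_\tau\bar v$. For large $\tau$, start the system at time $-T$ from the window
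\[
x_i=\bar v_{i-T}\quad(0\le i<\tau),\qquad x_\tau=0 .
\]
This window has $\xt=0$. For $-T\le t\le0$, the window at time $t$ is $x_i=\bar v_{t+i}+y_{t+i-\tau}$. Sum the inequality $\Psi\le0$ over $-T\le t<0$ and use $P>0$. We get
\begin{equation}\label{summed}
\Oc_{Q,R}(\bar v)\le\sum_{t<0}|\bar v_t|_Q^2+\sum_{k=1}^m\sum_{p=1}^TB_k(\rho^{p};R_k),
\end{equation}
where
\[
\rho^{p}_i=\Delta v_{i-p}-\Delta e_{i-p}+\Delta y_{i-p-\tau}.
\]
We estimate the three parts of $\rho^p$ separately. For the second one,
\[
\sum_{p,i}\mu_k(i)|\Delta e_{i-p}|^2\le4\|e\|^2=o(1).
\]
For the third one, (\ref{mu}) gives
\[
\sum_{p,i}\mu_k(i)|\Delta y_{i-p-\tau}|^2\le\sum_{j\ge1}\min\{1,j/\tau\}\,|\Delta y_{-j}|^2=o(1)\|G_\tau\|_\infty^2,
\]
because $G_\tau v$ vanishes before a fixed time and $\|G_\tau e\|\le\|G_\tau\|_\infty\|e\|$. For the first part, diagonalize $R_k$ and apply Lemma \ref{upper} to $f=\xi^\top\Delta v$ for each unit eigenvector $\xi$. All these estimates are uniform in $k$, and $\sum_k\operatorname{tr}R_k\le n$. Thus (\ref{summed}) and Minkowski's inequality yield, for the transfer function $G_\tau$,
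\begin{equation}\label{approx}
\Oc_{Q,R}(v)\le\Ic^\beta_{Q,R}(v)+o(1)\big(1+\|G_\tau\|_\infty^2\big).
\end{equation}

Let $v$ be an impulse at time $-n-1$ in a coordinate direction. Since $Q+R=I$ and $|y_t|_R\le\sum_{j<t}|\Delta y_j|_R$, the response $y=G_\tau v$ satisfies $\Oc_{Q,R}(v)\ge c\sum_{t=-n}^{-1}|y_t|^2$. The first $n$ Markov parameters define a norm on the space containing the $G_\tau$. Adding (\ref{approx}) over the $n$ directions, we obtain
\[
c\|G_\tau\|_\infty^2\le C+o(1)\big(1+\|G_\tau\|_\infty^2\big).
\]
So $G_\tau$ is bounded. Pass to a subsequence along which $G_\tau$, $Q$ and $R$ converge. Denote the limits by $G_\infty$, $Q$ and $R$. For $G_\infty$ we have
\begin{equation}\label{limit}
\Oc_{Q,R}\le\Ic^\beta_{Q,R},\qquad Q,R\ge0,\qquad Q+R=I .
\end{equation}

The limit $Q$ may be singular. We claim that there is an $S>0$ such that $y=G_\infty v$ satisfies
\begin{equation}\label{repair}
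\sum_{t<0}|y_t|_S^2\le\sum_{t<0}|v_t|_S^2+C\,\Ic^\beta_{Q,R}(v).
\end{equation}
Let $\beta>0$. The matrix $G_\infty(1)$ has the same eigenvalues as $G(1)$, so it is a strict contraction in some norm $|\cdot|_S$. Write $G_\infty(z)=G_\infty(1)+H(z)(1-z^{-1})$ with $H$ causal and stable. Then (\ref{repair}) follows from
\[
\sum_{t<0}|v_t-v_{t-1}|^2\le4\sum_{t<0}|v_t|_Q^2+\sum_t|\Delta v_t|_R^2\le C\,\Ic^\beta_{Q,R}(v).
\]
Let $\beta=0$. If $v$ takes values in $\ker Q$, then (\ref{limit}) gives $Qy_t=0$ and $R\Delta y_t=0$ for $t<0$, hence $y_t=0$ for $t<0$. So $G_\infty$ vanishes on $\ker Q$, and (\ref{repair}) holds with $S=I$.

By (\ref{limit}) and (\ref{repair}), the pair $(Q+\eta S,R)$ satisfies (\ref{gain}) with $\sigma^2=1+C\eta$ for every $\eta>0$. Hence the limit gain of $G_\infty$ is at most one. Every $G_\tau$ is similar to $G$, so (G1) and (G2) give $\gamma(\beta)\le1$.

\medskip
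\emph{Part II.} Suppose that $\gamma(\beta)<1$. If $\beta=0$, apply Lemma \ref{crit} with $D=U_0=0$.

Let $\beta>0$. By (G3), there is a $\beta'\in(0,\beta)$ with $\gamma(\beta')<1$. For large $\tau$, let $k$ be the least index with $\beta_k\ge\beta'$. Then $k\le m$, and $k\le(\nu+1)/2$ because $\beta_k=\beta_{\nu+1-k}$. Also $\beta_k-\beta_{k-1}\le(\nu+1)^2/\tau^2\to0$, where $\beta_0=0$. Writing $\beta$ for $\beta'$ from now on, we are in the setting (\ref{regime}).

Fix $Q,R>0$ and $\sigma_0<1$ satisfying (\ref{gain}). Choose $\eta>0$ so small that $\sigma^2=\sigma_0^2/(1-2\eta)\in(0,1)$. By (\ref{mu}),
\[
\mu_k\{p:(p,\theta)\in\Omega_\delta\}\to e^{-\beta\delta}-e^{-\beta/(s(\theta)+\delta)}
\]
uniformly in $\theta$. As $\delta\to0$, this limit tends uniformly to $\omega_\beta$. We may therefore fix $\delta$ so that, for large $\tau$,
\begin{equation}\label{mass}
\mu_k\{p:(p,\theta)\in\Omega_\delta\}\ge(1-\eta)\omega_\beta(\theta)\qquad\text{for all }\theta .
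\end{equation}
We apply Lemma \ref{crit} with $U_0=0$ and
\[
D(X)=\frac1{2\pi}\int\sum_{p:(p,\theta)\in\Omega_\delta}\mu_k(p)\,|\Wc\rho(p,\theta)|_R^2\,d\theta .
\]
This form involves only $\rho_j$ with $0<j<\ell/\delta<\tau$. For every finitely supported $v$,
\begin{equation}\label{sumD}
\sum_{t<0}D(v_{[t]})=\frac1{2\pi}\int\sum_pM(p,\theta)\,|\Wc\Delta v(p,\theta)|_R^2\,d\theta,
\end{equation}
where $M(p,\theta)=\mu_k\{p'>p:(p',\theta)\in\Omega_\delta\}\le1$.

\emph{Property (b).} Put $q=\Pi_k\rho$. By Lemma \ref{packet}, $\Wc(\rho-q)$ is a negligible multiple of $\|X\|$ on $\Omega_\delta$. Since $\mu_k$ is nonincreasing and $g_{j-p}=0$ for $p\le j$, (\ref{par1}) gives
\[
\frac1{2\pi}\int\sum_{p=0}^{\tau-1}\mu_k(p)|\Wc q(p,\theta)|_R^2\,d\theta\le\sum_j\mu_k(j)|q_j|_R^2=B_k(\rho;R).
\]
As $B_k(\rho;R)\le C\|X\|^2$, property (b) follows.

\emph{Property (c).} The first bound follows from (\ref{sumD}) and (\ref{par1}). Let $\xt(X)=0$. Since $\mu_k\mathbf P_{\nu-k}\subset\mathbf P_{\nu-1}$, Lemma \ref{packet} applies to $(x_i)_{i<\tau}$, divided by $\|X\|$. We have
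\[
\Wc\Delta X(p,\theta)=e^{\ii\theta}\Wc X(p+1,\theta)-\Wc X(p,\theta).
\]
Only $0\le p<\ell/(s+\delta)$ contributes to (\ref{sumD}). For $p<\delta\ell$ use the first statement of Lemma \ref{packet}. For the other $p$ use the second statement with $\delta/2$. The sum is thus a negligible multiple of $\|X\|^2$.

\emph{Property (a).} Put $f=\Delta v$ and
\[
\Sigma=\frac1{2\pi}\int\omega_\beta\sum_{p<\delta\ell}|\Wc f(p,\theta)|_R^2\,d\theta .
\]
By (\ref{mass}) and (\ref{sumD}), $\sum_{t<0}D(v_{[t]})\ge(1-\eta)\Sigma$. All the estimates below are uniform in $v$.

Since $\omega_\beta\ge c$, (\ref{par1}) gives $\sum_{j<\delta\ell-r}|f_j|_R^2\le C\Sigma$. The interval $[0,\delta\ell-r)$ contains at least $cr$ disjoint blocks of length $\lceil r\rceil$. Hence there is an integer $J$ in this interval with
\[
\sum_{J-r<j<J}|f_j|_R^2\le C\Sigma/r .
\]
Let $\bar f_j=f_j$ for $j<J$, and $\bar f_j=0$ otherwise. For $p\le J$ we have $\Wc\bar f(p,\cdot)=\Wc f(p,\cdot)$. For $p>J$ only the values $f_j$ with $J-r<j<J$ enter $\Wc\bar f(p,\cdot)$. Therefore
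\[
\frac1{2\pi}\int\omega_\beta\sum_p|\Wc\bar f(p,\theta)|_R^2\,d\theta\le(1+C/r)\Sigma .
\]
The kernel $|\widehat g|^2/2\pi$ is an approximate identity, because its integral is one and $\|\Delta g\|=O(1/r)$. Since $\omega_\beta$ is continuous and positive, (\ref{par2}) yields
\[
\frac1{2\pi}\int\omega_\beta|\widehat{\bar f}|_R^2\,d\theta\le(1+o(1))\Sigma .
\]
Apply (\ref{gain}) to the signal that agrees with $v$ up to time $J$ and then goes linearly to zero in $N$ steps. Its difference tends to $\bar f$ in $\ell^2$ as $N\to\infty$, and it has the same $\Oc_{Q,R}$ as $v$. We obtain
\[
\Oc_{Q,R}(v)\le\sigma_0^2\Big(\sum_{t<0}|v_t|_Q^2+\frac{1+o(1)}{1-\eta}\sum_{t<0}D(v_{[t]})\Big),
\]
which gives (a) for large $\tau$. Lemma \ref{crit} completes the proof. $\Box$

\medskip
Theorem \ref{main} leaves open whether the table contains any feasible entry when $\gamma(\infty)>1$. The last column settles this.

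\begin{thm}\label{last}
Under (S), $\Lc(\tau,1,\tau-1)$ is feasible for all large $\tau$.
\end{thm}

\textbf{Proof.}
Let $\chi(z)=1+z^{-1}$, and choose $Q>0$ so that $G(-1)$ is a strict contraction in $|\cdot|_Q$. Write $G=G(-1)+H\chi$ with $H$ causal and stable. For $\eta>0$,
\[
\chi=\chi\Big(1-\Big(\frac{\chi}{\chi+\eta}\Big)^7\Big)+\frac{\chi^8}{(\chi+\eta)^7}.
\]
Since $\operatorname{Re}\chi\ge0$ for $|z|\ge1$, both terms are causal and stable, and the first has modulus at most $7\eta$. For small $\eta$ we thus have $G=G_1+G_2\chi^8$, where $G_1,G_2$ are causal and stable and $\|Q^{1/2}G_1Q^{-1/2}\|_\infty<1$. Consequently, property (a) of Lemma \ref{crit} holds with
\[
D(X)=\kappa_0\Big|\sum_{i=0}^8\binom8ix_i\Big|^2,
\]
a large constant $\kappa_0$ and a small $R>0$.

Let $U_0(X)$ be the sum of the values of $D$ along the solution starting from $X$, for $t\ge0$. Then the left-hand side of (b) is zero.

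To check (c), let $\bar X$ be the window continued by $\bar x_{\tau+t}=A^tx_\tau$ for $t\ge0$. The solution, indexed so that it begins with $x_0$ at time $0$, is $(I-z^{-\tau}G)^{-1}\bar X$. By (S), the inverse is bounded on the unit circle uniformly in $\tau$. So the form in (c) is at most
\[
C\big(\|\chi^8\bar X\|^2+\|\chi^8X\|^2\big)\le C\|X\|^2 .
\]
If $\xt(X)=0$, then $\bar X=X$, and $x_i=(-1)^i\binom{\tau-1}{i}\xi$ for some $\xi$, because $\nu=\tau-1$. For $\xi\ne0$,
\[
\frac{\|\chi^8X\|^2}{\|X\|^2}=2^{16}\,\frac{\int\cos^{16}(\theta/2)\sin^{2\tau-2}(\theta/2)\,d\theta}{\int\sin^{2\tau-2}(\theta/2)\,d\theta}=O(\tau^{-8}).
\]
Hence Lemma \ref{crit} applies. $\Box$

\medskip
Let $\nu_*(\tau)$ be the least $\nu$ for which $\Lc(\tau,m,\nu)$ is feasible with some $m$. By Theorem \ref{last}, it exists for large $\tau$.

\begin{cor}\label{three}
Assume (S). For large $\tau$ the following statements hold.
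\begin{itemize}
\item[(i)] If $\gamma(0)<1$, then $\nu_*(\tau)=0$.
\item[(ii)] If $\gamma(\infty)<1<\gamma(0)$, then $\nu_*(\tau)\asymp\tau^{2/3}$. Every limit point of $\nu_*(\tau)^3/(4\tau^2)$ is a root of $\gamma(\beta)=1$. If the root $\beta_*$ is unique, then
\[
\nu_*(\tau)\sim(4\beta_*)^{1/3}\tau^{2/3}.
\]
\item[(iii)] If $\gamma(\infty)>1$, then $\nu_*(\tau)\asymp\tau$.
\item[(iv)] If $\gamma(0)>1$, then every feasible entry satisfies $m\nu^2\ge c\tau^2$. In each fixed row, the least feasible $\nu$ is of exact order $\tau$.
\end{itemize}
\end{cor}

\textbf{Proof.}
Statement (i) is Theorem \ref{main} with $m=1$, $\nu=0$.

For (ii), note that $b(\tau,\nu+1,\nu)=((\nu+1)^3/4+O(\nu+1))/\tau^2$. By (G3), there are finite $\beta'$ with $\gamma(\beta')<1$. For each of them, Theorem \ref{main} gives $\nu_*\le\lceil(4\beta'\tau^2)^{1/3}\rceil$ for large $\tau$. So every limit point $\beta$ of $\nu_*^3/(4\tau^2)$ is finite, and $\gamma\ge1$ on $[0,\beta)$. On the other hand, $\Lc(\tau,\nu_*+1,\nu_*)$ is feasible, so $\gamma(\beta)\le1$ by Theorem \ref{main}. Thus $\beta>0$, and (G3) gives $\gamma(\beta)=1$.

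For (iii), suppose that $\nu_*/\tau\to0$ along a subsequence. Along a further subsequence $b(\tau,\nu_*+1,\nu_*)$ converges in $[0,\infty]$. This contradicts Theorem \ref{main}, since $\gamma>1$ everywhere.

For (iv), a sequence with $m\nu^2/\tau^2\to0$ has $\nu/\tau\to0$ and $b\to0$, so it is eventually infeasible. The upper bound in a fixed row comes from Theorem \ref{last}. $\Box$

\medskip
\textbf{Remark 2.} Consider the systems $(A,\vartheta A_d)$, $\vartheta>0$. By (G1), at most two values of $\vartheta$ give the borderline cases $\gamma(0)=1$ or $\gamma(\infty)=1$. The root in (ii) is unique for all but countably many $\vartheta$, since a monotone function has at most countably many intervals of constancy.

\section{Examples}

\subsection{Two families of systems}

\textbf{Example 1.} Let $0<a<1$, $d>0$ and
\[
A=\begin{bmatrix}a&0\\0&-a\end{bmatrix},\qquad
A_d=\begin{bmatrix}0&d\\d&0\end{bmatrix},\qquad
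G(z)=\begin{bmatrix}0&\frac d{z-a}\\ \frac d{z+a}&0\end{bmatrix}.
\]
Condition (S) holds if and only if $a^2+d^2<1$. We show that
\begin{equation}\label{closed}
\gamma(\beta)=dK^{-1/4},\qquad K=(1-a)^2\big((1-w)(1-a)^2+w(1+a)^2\big),
\end{equation}
where $w=1-e^{-\beta/4}=\omega_\beta(\pi)$.

For the lower bound put $M=Q+4R$. Apply (\ref{freq}) to the second coordinate vector at $\theta=0$, and to both coordinate vectors at $\theta=\pi$. This gives
\[
d^2Q_{11}\le\sigma^2(1-a)^2M_{22},\qquad d^2M_{11}\le\sigma^2(1+a)^2M_{22},
\]
\[
d^2M_{22}\le\sigma^2(1-a)^2\big((1-w)Q_{11}+wM_{11}\big).
\]
Substituting the first two inequalities into the third yields $d^4\le\sigma^4K$.

For the upper bound, let all sums run over $t<0$. A scalar sequence $u$ vanishing in the remote past satisfies
\begin{equation}\label{ident}
\sum(u_{t+1}-au_t)^2=(1-a)^2\sum u_t^2+a\sum(\Delta u_t)^2+(1-a)u_0^2 .
\end{equation}
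Let $h_{t+1}=-ah_t+u_t$, with $h$ vanishing in the remote past. Then $h_{t+2}=a^2h_t+(u_{t+1}-au_t)$, so by convexity
\[
h_{t+2}^2\le a^2h_t^2+\frac{(u_{t+1}-au_t)^2}{1-a^2}.
\]
Sum this inequality, and use (\ref{ident}) together with $u_0^2=(h_1+ah_0)^2\le(1+a)(h_0^2+h_1^2)$. We get
\[
(1-a^2)^2\sum h_t^2\le(1-a)^2\sum u_t^2+a\sum(\Delta u_t)^2 .
\]
Also $(1-a)^4\sum h_t^2\le(1-a)^2\sum u_t^2$. Combining the two with weights $w$ and $1-w$ gives
\begin{equation}\label{comb}
K\sum h_t^2\le(1-a)^2\sum u_t^2+aw\sum(\Delta u_t)^2 .
\end{equation}
Take $Q=\operatorname{diag}\{(1-a)^2,\sqrt K\}$ and $R=\operatorname{diag}\{a,0\}$. Apply (\ref{ident}) to the first component of $y$, and (\ref{comb}) to the first component of $v$. Since $\omega_\beta\ge w$, we obtain (\ref{gain}) with $\sigma^2=d^2/\sqrt K$. This proves (\ref{closed}).

In particular, $\gamma(0)=d/(1-a)$ and $\gamma(\infty)=d/\sqrt{1-a^2}$. So case (i) of Corollary \ref{three} holds for $a+d<1$. In the whole region $a^2+d^2<1<a+d$ we have case (ii), with
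\[
\nu_*(\tau)\sim\Big(16\ln\frac{4a(1-a)^2}{(1-a^2)^2-d^4}\Big)^{1/3}\tau^{2/3}.
\]
For $a=1/2$ and $d=3/4$, the constant is $(16\ln(128/63))^{1/3}\approx2.25$.

\medskip
\textbf{Example 2.} Take $A,A_d,G$ from Example 1 with $a=1/2$ and $d=3/4$. Consider the fourth order system with
\[
\bar A=\begin{bmatrix}0&I\\A&0\end{bmatrix},\qquad
\bar A_d=\begin{bmatrix}0&0\\A_d&0\end{bmatrix},\qquad
\bar G(z)=\begin{bmatrix}G(z^2)&0\\zG(z^2)&0\end{bmatrix}.
\]
It satisfies (S). Suppose that (\ref{gain}) holds for it with $\beta=\infty$. For the coordinate vectors $e_1,e_2$ of $\mathbf C^2$, put
\[
m_j(s)=\min_{u\in\mathbf C^2}|(e_j,u)|^2_{Q+sR}.
\]
Then $0<m_j(2)\le m_j(4)\le2m_j(2)$. Inequality (\ref{freq}) at $z=-1$ and at $z=\ii$ gives
\[
\tfrac94m_1(4)\le\sigma^2m_2(4),\qquad\tfrac94m_2(2)\le\sigma^2m_1(2).
\]
Multiplying them, we get $\sigma^4\ge81/32$. Thus $\gamma(\infty)>1$, and case (iii) holds.

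\subsection{Discussion}

The exponent $2/3$ has a simple explanation. An oscillation of frequency $\theta$ that approaches the old end of the window is seen by $\Pi_k$ only during its last $\lambda_k/(\tau s(\theta))$ steps. The weight of the $k$-fold sum is concentrated on the last $\tau/k$ steps. The ratio of these lengths is $\beta_k/s(\theta)$, so the $k$-fold sum becomes effective when $k\nu^2$ is comparable with $\tau^2$. The restriction $k\le\nu+1$ then forces $\nu^3$ to be comparable with $\tau^2$. Since $\beta_k$ is largest near $k=\nu/2$, the middle row of a column is the best one in the limit, and the rows below it do not change $b$.

These results are compatible with the computations of \cite{GKNT}, which concern small $m$ and $\nu$ and systems with a finite delay bound. Our lower bounds refer to the LMIs (\ref{lmi}), and not to stability tests in general. We have not decided feasibility when $\gamma(\beta)=1$, and we have not determined the constants in the linear regime.

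\section{Conclusion}

For strongly delay-independent stable systems, the region $\nu=o(\tau)$ of the multiple summation hierarchy has a scaling limit, described by one parameter $\beta$ and one gain function $\gamma$. Outside two borderline cases, the smallest feasible LMI has a number of decision variables of order $1$, $\tau^{4/3}$ or $\tau^2$. The three cases are separated by two LMIs that do not involve the delay. In the middle case the saving over lifting is unbounded, and it can be obtained only by letting the number of summations grow with the delay.

\end{document}
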